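# AN EXACT CRITERION FOR GLOBAL SAMPLED-DATA STABILIZATION OF A CLASS OF NON-LIPSCHITZ TRIANGULAR SYSTEMS WITH APPLICATION TO A REACTION-DIFFUSION CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stabilization through a zero-order hold of the strict-feedback systems $\dot x_i=x_{i+1}+g_i(x_{i-1},x_i)$, $i=1,\dots,n$, $x_{n+1}=u$. The smooth functions $g_i$ vanish at the origin and are non-decreasing in $x_{i-1}$, but their growth is arbitrary. For any prescribed sampling times, a state can be steered to the origin in $n$ sampling intervals if and only if finite escape can be avoided during the first $n-1$. Hence the system is globally stabilizable with a given period if and only if, from every state, some constant input avoids escape for one period. In that case a smooth static feedback stabilizes it in $n$ periods. Both statements are proved for a larger class of non-oscillatory triangular systems. For chains with linear coupling and polynomial reaction terms, the criterion reduces to a test on degrees and leading coefficients. The model and the sampling times are assumed known, and the input is unconstrained.

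## 1. Introduction

Backstepping provides global stabilizers for lower-triangular systems

$$\dot x_i=f_i(x_1,\dots,x_{i+1}),\quad i=1,\dots,n,\qquad x_{n+1}=u\in\Re \tag{1.1}$$

without restricting the growth of the nonlinearities. When the input passes through a zero-order hold, the general results are semiglobal [10,14]: the sampling period must shrink as the set of initial states grows. Global results with a fixed period are available under linear growth bounds [16], for homogeneous systems of degree zero [4] and for classes of feedforward systems [8]. Further sufficient conditions are given in [7]. The existence of a global stabilizer with fixed period is also a hypothesis of the zero-order-hold delay compensation scheme in [9].

Karafyllis and Jiang [6, Example 3.2] used their trajectory-based small-gain theorem to stabilize a non-Lipschitz planar system globally at a positive sampling rate. In that example one state enters a bounded set after a transient, whatever the input does, and linear estimates apply afterwards. This raises the question of what happens when no such set exists, and even the uncontrolled solutions can escape in finite time.

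In this work we answer that question for a class of systems (1.1) which contains every smooth system

$$\dot x_i=x_{i+1}+g_i(x_{i-1},x_i),\qquad g_i(0,0)=0,\qquad \frac{\partial g_i}{\partial x_{i-1}}\ge 0 \tag{1.2}$$

with $x_0:=0$. The answer again depends on a transient, here of exactly $n-1$ sampling intervals. For (1.2) we show that:

- for arbitrary sampling times, a state which can avoid escape for $n-1$ intervals can be steered to the origin in $n$ intervals (Theorem 2.3);
- for every period, a smooth static feedback attains the largest region of attraction available to any controller with that period, and this region is $\Re^n$ exactly when every state can avoid escape for one period (Theorem 2.4);
- if the system is forward complete, samples of $x_1$ alone suffice for global finite-time stabilization at every period (Corollary 2.6).

The same theorems cover globally Lipschitz triangular systems at short periods, as well as series connections of the two kinds. To our knowledge, no necessary and sufficient condition was previously available for a class of lower-triangular systems of arbitrary dimension and unrestricted growth.

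We apply the criterion to the reaction-diffusion chain

$$\dot x_i=a_ix_{i-1}+\varphi_i(x_i)+b_ix_{i+1},\qquad x_0=0,\quad x_{n+1}=u, \tag{1.3}$$

where $a_i\ge0$, $b_i>0$ and the $\varphi_i$ are polynomials with $\varphi_i(0)=0$. Theorem 4.1 classifies these systems completely. For instance, $\dot x_i=x_i^2+x_{i+1}$ is globally stabilizable with *every* sampling period, while for $n\ge2$ the system $\dot x_i=x_i^3+x_{i+1}$ is globally stabilizable with *none*.

The proofs do not use small-gain estimates. They rely on several classical tools: the factorization of disconjugate equations [13,15], the total positivity of tridiagonal cooperative systems [12,17,18], and the Lyapunov function of Fiedler and Gedeon [1]. Deducing existence from uniqueness is familiar from boundary value problems [5]. The use of $n$ held values to assign $n$ coordinates is known for linear systems [2], and locally for nonlinear systems under multirate sampling [3]. The main new step is an a priori bound for each held value. It comes from a comparison with a trajectory that uses a continuous-time input on that one interval.

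Our results do not settle the problem for all systems (1.1). Unlike [6], they require known sampling times, and unlike [16], they require an exact model. They do not contain the example of [6].

The paper is organized as follows. Section 2 states the main results, Section 3 gives examples, and Section 4 treats (1.3). Conclusions are drawn in Section 5. The results of Section 2 are proved in Appendix A, and Appendix B collects standard notions.

**Notations**

* $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\{e_i\}$ is the standard basis of $\Re^n$, and $\mathbf 1=(1,\dots,1)'$. Inequalities between vectors are componentwise.
* Smooth means $C^\infty$. The derivative with respect to the first argument is $\partial_1$.
* $K_\infty$ is the class of continuous, increasing, unbounded functions $\alpha:\Re_+\to\Re_+$ with $\alpha(0)=0$.
* System (1.1) is also written $\dot x=f(x,u)$. The closed convex hull of the Jacobians $D_xf(x,u)$, $(x,u)\in\Re^{n+1}$, is denoted by $\mathcal J$.

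## 2. Exact Conditions for Sampled-Data Stabilization

We consider (1.1) with $f$ smooth and $f(0,0)=0$. Given durations $h_k>0$, let $t_0=0$ and $t_k=h_1+\dots+h_k$. The values $u_1,u_2,\dots$ define the held input $u(t)=u_k$ for $t\in[t_{k-1},t_k)$.

**Definition 2.1:** A state $\xi$ **survives** $(h_1,\dots,h_m)$ if, for some $u_1,\dots,u_m$, the solution with $x(0)=\xi$ exists on $[0,t_m]$. For $m=0$ every state survives. A **null control** for $(\xi;h_1,\dots,h_n)$ is a vector $(u_1,\dots,u_n)$ for which this solution exists on $[0,t_n]$ and $x(t_n)=0$.

**Definition 2.2:** A map $\kappa:\Re^n\to\Re$ is a **global deadbeat stabilizer with period** $h$ if there is $\alpha\in K_\infty$ such that every solution of (1.1) with

$$u(t)=\kappa(x(jh)),\qquad t\in[jh,(j+1)h),\quad j=0,1,\dots \tag{2.1}$$

exists for all $t\ge0$, satisfies $|x(t)|\le\alpha(|x(0)|)$, and vanishes for $t\ge nh$.

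Such a feedback gives $|x(t)|\le e^{nh-t}\alpha(|x(0)|)$, and therefore uniform global asymptotic stability.

We use the following hypotheses, in which $T\in(0,+\infty]$.

**(H1)** *For each $i$, $\partial f_i/\partial x_{i+1}>0$ everywhere, and the map $x_{i+1}\mapsto f_i(x_1,\dots,x_{i+1})$ is onto $\Re$ for all $x_1,\dots,x_i$.*

**(H2)** *For every $s\in(0,T)$ and every piecewise continuous $A:[0,s]\to\mathcal J$, the equation $\dot y=A(t)y$ has a fundamental matrix whose leading principal minors do not vanish on $[0,s]$.*

**(H3)** *For every $R>0$ and $s\in(0,T)$ there is $R'>0$ with the following property. If a solution on $[0,t]$, $t\le s$, has a piecewise continuous input with $\sup|u|\le R$, and if $|x(0)|\le R$ and $|x(t)|\le R$, then $|x|\le R'$ on $[0,t]$.*

**Discussion of Hypotheses (H1)-(H3):** Hypothesis (H1) is the usual controllability assumption of backstepping. Hypothesis (H2) is a disconjugacy, or non-oscillation, condition. Hypothesis (H3) allows finite escape, but it forbids arbitrarily large excursions that return under bounded inputs. Theorem 2.5 gives algebraic conditions for (H2) and (H3).

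**Theorem 2.3 (Survival Is Equivalent to Null Controllability):** *Assume (H1)-(H3) and let $h_1+\dots+h_n<T$. A null control for $(\xi;h_1,\dots,h_n)$ exists if and only if $\xi$ survives $(h_1,\dots,h_{n-1})$. The set of such $(\xi;h_1,\dots,h_n)$ is open, and on it the null control is unique and smooth.*

**Theorem 2.4 (Stabilization with a Fixed Period):** *Assume (H1)-(H3) and let $0<nh<T$. Let $\Omega_h$ be the open set of states which survive $n-1$ intervals of length $h$. There is a smooth $\kappa:\Omega_h\to\Re$ such that every solution of (1.1), (2.1) starting in $\Omega_h$ has all its samples in $\Omega_h$ and vanishes for $t\ge nh$. It satisfies*

$$\min_{[0,h]}v\le\kappa(\xi)\le\max_{[0,h]}v \tag{2.2}$$

*for every continuous input $v$ which steers $\xi$ to the origin at time $h$. Moreover, the following are equivalent:*

*(a) some controller acting through a zero-order hold with period $h$, possibly dynamic, time-varying or discontinuous, makes every solution exist for all $t\ge0$;*

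*(b) every state survives one interval of length $h$;*

*(c) there is a smooth global deadbeat stabilizer with period $h$.*

We call (1.1) a **cooperative chain** if (H1) holds, $f_i=f_i(x_{i-1},x_i,x_{i+1})$, and $\partial f_i/\partial x_{i-1}\ge0$. Here $x_0=0$ and $f_1$ does not depend on its first argument.

**Theorem 2.5 (Verification of the Hypotheses):**

*(a) Every cooperative chain satisfies (H2) with $T=+\infty$. It also satisfies (H3) with $T=+\infty$ if there is a non-decreasing $\gamma:\Re_+\to\Re_+$ such that*

$$|f_i(a,b,c)-f_i(a,b,0)|\le(1+|b|)\,\gamma(|c|)\quad\text{for all } i,a,b,c. \tag{2.3}$$

*In particular, (1.2) and (1.3) satisfy (H1)-(H3) with $T=+\infty$.*

*(b) Every forward complete system satisfies (H3) with $T=+\infty$.*

*(c) If $|D_xf|\le L$ everywhere, with $L>0$, then (H2) and (H3) hold with $T=(\ln2)/L$.*

*(d) Let two systems satisfy (H1)-(H3) with the same $T$. If the first coordinate of one is used as the input of the other, then the resulting system also satisfies (H1)-(H3) with that $T$.*

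**Corollary 2.6 (Output Feedback):** *Assume (H1), (H2), forward completeness and $0<nh<T$. There is a controller with period $h$ which applies zero on $[0,(n-1)h)$, afterwards uses only the last $n$ samples of $x_1$ and the last $n-1$ input values, and has the following property. For some $\alpha\in K_\infty$, all solutions satisfy $|x(t)|\le\alpha(|x(0)|)$ and vanish for $t\ge(2n-1)h$.*

**Remark:** Every state survives sufficiently short intervals. Under (H1)-(H3), therefore, $n$ held values always suffice if the first $n-1$ durations may depend on the initial state. This is so even when no fixed period gives global stabilization.

## 3. Examples and Discussions

Two facts help to verify survival for a cooperative chain. Fix $\xi$ and $h>0$. By Lemma A.2 there is a solution $\eta$ on $[0,h]$ with $\eta(0)=\xi$ and a continuous input $v$. Set $u_-=\min v$ and $u_+=\max v$.

**Fact I:** On $[0,h]$, and as long as they exist, the solution from $\xi$ with input $u_-$ satisfies $x\le\eta$, and the solution with input $u_+$ satisfies $x\ge\eta$.

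**Fact II:** Let $U^+,U^-$ be disjoint, relatively open subsets of $[u_-,u_+]$ with $u_-\notin U^+$ and $u_+\notin U^-$. Then some $u\in[u_-,u_+]$ belongs to neither set.

Fact I follows from the comparison principle of Appendix B. Fact II follows from the connectedness of an interval.

The first example shows that adding integrators to a scalar equation is compatible with every sampling period.

**Example 3.1:** Let $\varphi$ be *any* smooth function with $\varphi(0)=0$, let $n\ge2$, and consider

$$\dot x_1=\varphi(x_1)+x_2,\quad \dot x_2=x_3,\quad\dots,\quad\dot x_n=u. \tag{3.1}$$

Fix $\xi$ and $h$. There is $K$ such that $|x_2(t)|\le K$ for $t\in[0,h]$ and all constant $u\in[u_-,u_+]$. Let $R>\max|\eta_1|$.

Suppose that $\varphi(s_+)>K$ for some $s_+>R$. Then $x_1$ cannot cross the level $s_+$ downwards, and we let $U^+$ be the set of $u$ for which $x_1$ exceeds $s_+$ at some time in $[0,h]$. If there is no such $s_+$, then $\dot x_1\le2K$ whenever $x_1>R$, and we set $U^+=\emptyset$. In both cases $x_1$ is bounded above when $u\notin U^+$. Define $U^-$ symmetrically, using a level $s_-<-R$ with $\varphi(s_-)<-K$.

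These sets are open and disjoint, and Fact I gives $u_-\notin U^+$ and $u_+\notin U^-$. By Fact II some constant input keeps the solution bounded, so $\xi$ survives. Hence (3.1) has a smooth global deadbeat stabilizer for every $h>0$. ◁

The next example shows that a linear bound along a single ray is enough.

**Example 3.2:** Consider a cooperative chain for which, with some $C>0$,

$$f_i(-r,-r,-r)\ge-C(1+r)\quad\text{for all } r\ge0,\ i=1,\dots,n. \tag{3.2}$$

Let $\dot r=C(1+r)$ with $r(0)\ge\max\{|\xi|,|u_-|\}$. By comparison and Fact I, the solution with input $u_-$ satisfies $-r(t)\mathbf 1\le x(t)\le\eta(t)$. Thus every state survives every interval. If (2.3) also holds, there is a smooth global deadbeat stabilizer for every period. An instance is

$$\dot x_i=x_{i+1}+x_i^2+e^{x_{i-1}}-1 .$$

By symmetry, (3.2) can be replaced by $f_i(r,r,r)\le C(1+r)$ for $r\ge0$.

If both bounds hold, comparison with $\pm r(t)\mathbf 1$ shows that the chain is forward complete. Then (2.3) is not needed and Corollary 2.6 applies. For instance, $\dot x_i=x_{i+1}-x_i^5+x_{i-1}^3$ is globally stabilizable at every period from samples of $x_1$ alone. ◁

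Neither (H2) nor (H3) can be removed from Theorem 2.3.

**Example 3.3:** The oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$ satisfies (H1) and (H3), and every state survives. For $h=2\pi$, however, every constant input returns the state to its initial value after one period.

Next consider $\dot x_1=e^{x_1}x_2$, $\dot x_2=u$. This cooperative chain satisfies (3.2), so (H1) and (H2) hold and every state survives. The variable $q=1-e^{-x_1}$ satisfies $q<1$, $\dot q=x_2$ and $\ddot q=u$. A null control for $\xi=(0,w)$, $w>0$, with $h_1=h_2=h$ must have $u_1=-3w/(2h)$. This gives $q(2h/3)=wh/3$, so no null control exists when $w\ge3/h$. ◁

## 4. A Reaction-Diffusion Chain

System (1.3) describes a ladder of capacitors with nonlinear leakage driven at one end, or a spatially discretized reaction-diffusion equation with boundary control. When all $a_i$ vanish it is a cascade of scalar systems. Define

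$$P=\{i:\deg\varphi_i\ge2,\ \varphi_i(s)\to+\infty\text{ as }s\to+\infty\},$$
$$N=\{i:\deg\varphi_i\ge2,\ \varphi_i(s)\to-\infty\text{ as }s\to-\infty\}.$$

These are the cells which, in isolation, can escape upwards and downwards respectively. Consider the condition:

**(H)** *There is no pair of distinct indices $i\in P$, $j\in N$.*

**Theorem 4.1:** *Consider (1.3), with $a_i\ge0$, $b_i>0$ and polynomials $\varphi_i$ vanishing at zero.*

*(a) If (H) holds, then for every $h>0$ there is a smooth global deadbeat stabilizer with period $h$, and it has at most polynomial growth.*

*(b) If (H) fails, then for every $h>0$ there is a state from which every constant input leads to escape before time $h$.*

The proof rests on three observations.

1. If escape is possible in only one direction, a large input of the opposite sign prevents it.
2. If a single cell can escape in both directions, an intermediate input value separates the two outcomes.
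3. If two cells can escape in opposite directions, they can be made to do so simultaneously. Changing the input then hastens one of the two escapes.

**Proof of Theorem 4.1:** (a) By Theorems 2.4 and 2.5, a stabilizer exists once we prove survival. There is $C>0$ such that $\varphi_i(s)/s\le C$ for $s>0$ when $i\notin P$, and for $s<0$ when $i\notin N$. Hence Example 3.2 covers the cases $N=\emptyset$ and $P=\emptyset$. Under (H), the only other case is $P=N=\{p\}$.

Fix $\xi$ and $h$, let $u\in[u_-,u_+]$ be constant, and put $E=\sum_{i\ne p}x_i^2$. Since $x_i\varphi_i(x_i)\le Cx_i^2$ for $i\neq p$, we have

$$\dot E\le C_1(1+E+x_p^2)$$

with $C_1$ independent of $u$. Let $m(t)=\max_{0\le\tau\le t}|x_p(\tau)|$. By Gronwall's inequality there is $K$, independent of $u$, such that

$$\sqrt{E(t)}+|a_px_{p-1}(t)+b_px_{p+1}(t)|\le K(1+m(t)) \tag{4.1}$$

for all $t\le h$ at which the solution exists. Choose $R>\max|\eta_p|$ so that $\operatorname{sgn}(s)\varphi_p(s)>K(1+|s|)$ for $|s|\ge R$.

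By (4.1), $|x_p|$ has positive derivative whenever $|x_p|=m\ge R$. So once $|x_p|$ reaches $R$, it keeps increasing and $x_p$ keeps its sign. The sets

$$U^\pm=\{u\in[u_-,u_+]:\ \pm x_p(t)>R\text{ for some }t\in[0,h]\}$$

are therefore open and disjoint. Facts I and II give an input with $|x_p|\le R$. By (4.1) its solution is bounded, so $\xi$ survives.

For (1.3), the change of variables in Lemma A.2 is polynomial and triangular with constant diagonal, so its inverse is polynomial. The input constructed there is thus polynomial in $(\xi,t)$. The growth claim follows from (2.2).

(b) Let $i\in P$ and $j\in N$ be distinct. Choose $c>0$ such that $\varphi_i(s)\ge2cs^2$ and $-\varphi_j(-s)\ge2cs^2$ for large $s>0$. Let $d\ge2$ bound all the degrees. For large $R$, consider the solutions with $u=0$ from

$$\xi^\theta=2R\big(\theta e_i-(1-\theta)e_j\big),\qquad\theta\in[0,1].$$

**Claim 1:** *If $R$ is sufficiently large, each of these solutions escapes by time $1/(cR)$, and $Z:=\max\{x_i,-x_j\}$ tends to $+\infty$ at the escape time.*

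**Proof of Claim 1:** Let $Y$ be the maximum of $0$, $-x_i$, $x_j$ and all $|x_l|$ with $l\ne i,j$. Then $Z(0)\ge R$ and $Y(0)=0$. Both functions are locally Lipschitz in $t$. Almost everywhere, the derivative of each equals that of a term attaining the maximum.

As long as $Z\ge R/2$ and $Y\le Z^{1/d}$, all coordinates are bounded by $Z$ in absolute value. For large $R$ it follows that, almost everywhere,

$$\dot Z\ge2cZ^2-C_2Z\ge cZ^2,\qquad \dot Y\le C_2(1+Y^d+Z)\le3C_2Z,$$

where $C_2$ depends only on the system. Thus $Z$ increases and $\dot Y\le(3C_2/c)\dot Z/Z$. For large $R$ this gives

$$Y\le(3C_2/c)\ln Z<Z^{1/d}.$$

The two inequalities assumed above therefore persist on the whole interval of existence. The claim follows from $\dot Z\ge cZ^2$ and $|x_l|\le Z$. ◁

Let $\Theta^+$ be the set of $\theta$ for which all coordinates are bounded below on the maximal interval of existence. Let $\Theta^-$ be the set for which all are bounded above. By Claim 1 these sets are disjoint. Comparison with the zero solution gives $1\in\Theta^+$ and $0\in\Theta^-$.

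**Claim 2:** *The sets $\Theta^+$ and $\Theta^-$ are open in $[0,1]$.*

**Proof of Claim 2:** Let $\theta\in\Theta^+$, with all coordinates greater than $-B$, where $B>0$. By Claim 1, $x_i\to+\infty$.

By comparison with the solution from $-B\mathbf 1$, there is $\delta>0$ such that every zero-input solution starting above $-B\mathbf 1$ stays above $-(B+1)\mathbf 1$ for time $\delta$, as long as it exists. Choose $S>1/(c\delta)$ such that

$$\varphi_i(s)-(a_i+b_i)(B+1)\ge cs^2\quad\text{for } s\ge S.$$

Take a time $\tau$ with $x_i(\tau)>S$. For all parameters near $\theta$, the solution exists on $[0,\tau]$ and satisfies $x(\tau)\ge-B\mathbf 1$ and $x_i(\tau)>S$. Such a solution escapes before $\tau+\delta$ and is bounded below until then. Hence $\Theta^+$ is open. The argument for $\Theta^-$ is symmetric. ◁

By connectedness, some $\theta$ belongs to neither set. The corresponding solution is unbounded both above and below, and it escapes at a time $t^*\le1/(cR)$. A solution from $\xi^\theta$ with constant $u\ge0$ lies above it, and one with $u\le0$ lies below it. In neither case can that solution exist on $[0,t^*]$. Taking $R>1/(ch)$ completes the proof. ◁

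## 5. Conclusions

For triangular systems satisfying (H1)-(H3), and periods with $nh<T$, unavoidable escape within one sampling interval is the only obstacle to global sampled-data stabilization. When this obstacle is absent, a smooth static feedback reaches the origin in $n$ periods. For the chains (1.2) the result holds at every period and with no growth restriction. For the polynomial chains (1.3), the answer can be read from the leading terms and does not depend on the period.

Oscillatory chains with unbounded Jacobians, such as predator-prey chains, are not covered. Neither are unknown perturbations of the sampling schedule, and we give no estimate of the sensitivity of the feedback to model errors. These are natural subjects for further work.

# Appendix A-Proofs of the Results of Section 2

Call $A(t)$ *admissible* if it is piecewise continuous on $[0,s]$ with $s<T$, takes values in $\mathcal J$, and satisfies $A_{i,i+1}(t)>0$ for $i<n$. By triangularity, $A_{ij}=0$ for $j>i+1$.

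The difference $y=x-\tilde x$ of two solutions with piecewise continuous inputs $u,\tilde u$ satisfies

$$\dot y=A(t)y+e_nw(t),\qquad w=\beta(t)(u-\tilde u). \tag{A.1}$$

Here $A$ and $\beta$ are the averages of $D_xf$ and $\partial f_n/\partial u$ over the segment joining $(\tilde x,\tilde u)$ to $(x,u)$. Under (H1), $A$ is admissible and $\beta>0$. The variational equation along a solution has the same form.

The first lemma is a form of the generalized Rolle theorem [13,15].

**Lemma A.1:** *Assume (H2). Let $\dot y=A(t)y+e_nw$ on $[0,s]$, with $A$ admissible and $w$ piecewise continuous.*

*(a) Suppose that $y(0)=y(s)=0$, and that $[0,s]$ is divided into $n$ intervals, inside each of which $w\ge0$ or $w\le0$. Then $w=0$ almost everywhere.*

*(b) If $w=0$ and $y_1$ has $n$ distinct zeros, then $y\equiv0$.*

**Proof:** The fundamental matrix in (H2) factors as $\Phi=\Lambda U$, with $\Lambda$ unit lower triangular and $U$ invertible upper triangular. The entries of the factors are rational functions of those of $\Phi$, with non-vanishing denominators. They are therefore continuous and piecewise $C^1$. From $\dot\Phi=A\Phi$ we get

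$$M:=\Lambda^{-1}A\Lambda-\Lambda^{-1}\dot\Lambda=\dot UU^{-1}.$$

The first expression vanishes above the superdiagonal and has the same superdiagonal as $A$. The second is upper triangular. Hence $M$ is bidiagonal.

Since $\Lambda^{-1}e_n=e_n$, the vector $z=\Lambda^{-1}y$ satisfies $\dot z=Mz+e_nw$, and $z_1=y_1$. Put $\zeta_i=z_i\exp(-\int_0^tM_{ii})$ and $\zeta_{n+1}=w$. Then

$$\dot\zeta_i=c_i(t)\zeta_{i+1},\qquad c_i(t)>0,\quad i=1,\dots,n. \tag{A.2}$$

(a) Suppose that $\zeta_i$, $i\le n$, takes non-zero values of alternating sign at $s_1<\dots<s_p$. It vanishes at $0$ and $s$, so its increments over $[0,s_1],[s_1,s_2],\dots,[s_p,s]$ alternate strictly in sign. By (A.2), $\zeta_{i+1}$ takes non-zero values of alternating sign at $p+1$ points. These points can be chosen outside any given finite set.

If $\zeta_1\not\equiv0$, it follows by induction that $w$ alternates at $n+1$ points, none of which is a division point. Two consecutive points then lie in the same interval, a contradiction. Thus $\zeta_1\equiv0$, and (A.2) gives $w=0$ almost everywhere.

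(b) By (A.2), for $i<n$ the continuous function $\zeta_{i+1}$ vanishes strictly between any two zeros of $\zeta_i$. So each of $\zeta_1,\dots,\zeta_n$ has a zero. Since $\zeta_n$ is constant, it vanishes identically. The same then holds successively for $\zeta_{n-1},\dots,\zeta_1$. ◁

The second lemma is the standard consequence of global feedback linearization.

**Lemma A.2:** *Assume (H1). For every $\xi$ and $h>0$ there is an input $v(t;\xi,h)$, jointly continuous in its arguments, which steers $\xi$ to the origin at time $h$.*

**Proof:** Set $y_1=x_1$, and let $y_{i+1}$ be the derivative of $y_i$ along (1.1). By induction, $y_i$ depends only on $x_1,\dots,x_i$, satisfies $\partial y_i/\partial x_i>0$, and

$$y_{i+1}=\psi_i(x_1,\dots,x_i)+\frac{\partial y_i}{\partial x_i}\,f_i(x_1,\dots,x_{i+1})$$

for a smooth $\psi_i$. By (H1), $(x,u)\mapsto(y_1,\dots,y_{n+1})$ is a triangular diffeomorphism of $\Re^{n+1}$ which fixes the origin.

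Let $\pi$ be the polynomial of degree at most $2n-1$ with $\pi^{(i-1)}(0)=y_i(\xi)$ and $\pi^{(i-1)}(h)=0$ for $i=1,\dots,n$. Applying the inverse diffeomorphism to $(\pi,\dot\pi,\dots,\pi^{(n)})$ gives the required solution and input. ◁

**Proof of Theorem 2.3:** Write $\mathbf h=(h_1,\dots,h_n)$, with positive entries whose sum is less than $T$. Let $\mathcal S$ be the set of $(\xi,\mathbf h)$ such that $\xi$ survives $(h_1,\dots,h_{n-1})$. It is open by continuous dependence. Let $\mathcal D\subseteq\mathcal S$ be the set on which a null control exists. We prove $\mathcal D=\mathcal S$ in four steps.

<u>Step 1:</u> *$\mathcal D$ is open, and the null control is unique and smooth.*

The difference of two null controls is constant on each of the $n$ intervals. By (A.1) and Lemma A.1(a), it is zero.

The endpoint $x(t_n)$ is a composition of flows, so it is a smooth function of $(\xi,\mathbf h,u_1,\dots,u_n)$ on an open domain. Lemma A.1(a), applied to the variational equation, shows that its Jacobian with respect to $(u_1,\dots,u_n)$ has trivial kernel. The implicit function theorem completes the step.

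<u>Step 2:</u> *Null controls are bounded near each point of $\mathcal S$.*

Fix a point of $\mathcal S$ and values $\bar u_1,\dots,\bar u_{n-1}$ which witness survival. The same values work on a compact neighborhood $\mathcal K\subset\mathcal S$ of that point. For $(\xi,\mathbf h)\in\mathcal K$, let $\bar x$ be the resulting solution on $[0,t_{n-1}]$. The states $\bar x(t_0),\dots,\bar x(t_{n-1})$ range over a compact set. Hence there is $K$ such that the inputs of Lemma A.2 satisfy

$$|v(t;\bar x(t_{k-1}),h_k)|\le K\quad\text{for all }(\xi,\mathbf h)\in\mathcal K,\ 1\le k\le n,\ 0\le t\le h_k.$$

For each $k$, define a reference input $\tilde u$ as follows. It equals $\bar u_1,\dots,\bar u_{k-1}$ on the first $k-1$ intervals, equals $v(t-t_{k-1};\bar x(t_{k-1}),h_k)$ on the $k$-th interval, and is zero afterwards. Its solution goes from $\xi$ at time $0$ to the origin at time $t_n$.

Now let $(\xi,\mathbf h)\in\mathcal K\cap\mathcal D$, and suppose that its null control $u$ has $|u_k|>K$. Then $u-\tilde u$ has a strict constant sign on the $k$-th interval and is constant on each of the others. The two solutions agree at both endpoints. This contradicts Lemma A.1(a). Therefore $|u_k|\le K$ for all $k$.

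<u>Step 3:</u> *$\mathcal D$ is closed in $\mathcal S$.*

Let a sequence in $\mathcal D$ converge to $(\xi,\mathbf h)\in\mathcal S$. By Step 2, we may assume that the null controls converge to some $(u_1,\dots,u_n)$. By (H3), the corresponding solutions have a common bound $R'$.

By continuous dependence, the solution with the limiting data is bounded by $R'$ at all times $t<t_n$ at which it exists. It therefore exists on $[0,t_n]$. Continuity of the endpoint map gives $x(t_n)=0$.

<u>Step 4:</u> *Every point of $\mathcal S$ is joined within $\mathcal S$ to a point of $\mathcal D$.*

Fix $(\xi,\mathbf h)\in\mathcal S$ and surviving values $\bar u_1,\dots,\bar u_{n-1}$. Keep these values and $h_n$ fixed, and allow the other durations to be zero. The set $\mathcal O\subseteq\Re^n\times[0,\infty)^{n-1}$ of initial states and durations for which the solution exists is relatively open.

Decrease $h_{n-1}$ to zero, then $h_{n-2}$, and so on down to $h_1$. This only truncates the original solution. Then move $\xi$ to the origin along a segment. The resulting path is compact and lies in $\mathcal O$. It remains in $\mathcal O$, with total duration less than $T$, when any sufficiently small $\varepsilon\ge0$ is added to each of the first $n-1$ durations.

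Increase these durations from their original values by such an $\varepsilon>0$, and then follow the shifted path. This joins $(\xi,\mathbf h)$ within $\mathcal S$ to a point with initial state zero. That point belongs to $\mathcal D$.

Steps 1, 3 and 4 give $\mathcal D=\mathcal S$. ◁

**Proof of Theorem 2.4:** For $\xi\in\Omega_h$, let $(u_1,\dots,u_n)$ be the null control with all durations equal to $h$, and set $\kappa(\xi)=u_1$. By Theorem 2.3, $\kappa$ is smooth and $\kappa(0)=0$.

The vector $(u_2,\dots,u_n,0)$ is a null control for $x(h)$. Thus $x(h)\in\Omega_h$, and uniqueness gives $\kappa(x(h))=u_2$. By induction, (2.1) applies $u_1,\dots,u_n$ and then zero.

If (2.2) failed, the null control and the input $v$, extended by zero, would contradict Lemma A.1(a) as in Step 2.

The implications (c)⇒(a)⇒(b) are immediate. If (b) holds, repeating it gives $\Omega_h=\Re^n$. The function $\xi\mapsto\max_{[0,nh]}|x(t)|$ of the closed loop is then continuous on $\Re^n$ and vanishes at the origin. It is therefore bounded by $\alpha(|\xi|)$ for some $\alpha\in K_\infty$, which proves (c). ◁

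**Proof of Theorem 2.5:** (a) Matrices in $\mathcal J$ are tridiagonal with non-negative off-diagonal entries. We follow [17]. Let $\Phi(0)=I$, fix $k$, and let $\omega_J$ be the minor of $\Phi$ with row set $J$ and columns $1,\dots,k$. Differentiating row by row gives

$$\dot\omega_J=\Big(\sum_{i\in J}A_{ii}\Big)\omega_J+\sum_{i\in J}\ \sum_{\substack{j\notin J\\|j-i|=1}}A_{ij}\,\omega_{(J\setminus\{i\})\cup\{j\}} .$$

No signs appear, because replacing $i$ by an adjacent index outside $J$ preserves the order of the rows. This linear system has non-negative off-diagonal coefficients and non-negative initial data, so all $\omega_J\ge0$. Consequently

$$\omega_{\{1,\dots,k\}}(t)\ge\exp\int_0^t\sum_{i\le k}A_{ii}\,d\tau>0,$$

which proves (H2).

For (H3) we adapt the Lyapunov function of [1], constructing it from the input end. It suffices to show, for $m=n,\dots,1$, that a uniform bound on $x_{m+1}$ yields one on $x_m$.

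Fix $m$. By (H1), the equation $f_i(a,b,c)=0$ has a unique solution $c=\chi_i(a,b)$. This function is smooth and $\partial_1\chi_i\le0$. Define, by downward recursion,

$$q_m(a,b)=\frac{f_m(a,b,0)}{1+b^2},\qquad W_i(a,b)=\int_0^bq_i(a,\sigma)\,d\sigma,$$
$$q_{i-1}(a,b)=-(\partial_1W_i)\big(b,\chi_{i-1}(a,b)\big).$$

We have $\partial_1q_m\ge0$ and

$$\partial_1q_{i-1}(a,b)=-(\partial_1q_i)\big(b,\chi_{i-1}(a,b)\big)\,\partial_1\chi_{i-1}(a,b),$$

so $\partial_1q_i\ge0$ for all $i\le m$. Let $V(x)=\sum_{i=1}^mW_i(x_{i-1},x_i)$. For $i<m$,

$$\frac{\partial V}{\partial x_i}=q_i(x_{i-1},x_i)+\partial_1W_{i+1}(x_i,x_{i+1})=\int_{\chi_i(x_{i-1},x_i)}^{x_{i+1}}\partial_1q_{i+1}(x_i,\sigma)\,d\sigma .$$

Since $\dot x_i$ has the sign of $x_{i+1}-\chi_i(x_{i-1},x_i)$, the product $\dot x_i\,\partial V/\partial x_i$ is non-negative. Hence $\dot V\ge q_m(x_{m-1},x_m)\dot x_m$.

Put $\rho=\dot x_m/\sqrt{1+x_m^2}$ and $G=\sqrt2\,\gamma(\sup|x_{m+1}|)$. By (2.3),

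$$\dot V\ge\rho^2-G|\rho|\ge\tfrac12(\rho^2-G^2).$$

For a solution as in (H3), integration gives

$$\int_0^t\rho^2\,d\tau\le4\max_{|x|\le R}|V(x)|+G^2s .$$

Since $\rho$ is the derivative of $\operatorname{arsinh}x_m$, the Cauchy-Schwarz inequality gives a uniform bound on $x_m$. This proves (H3).

(b) This follows from the boundedness of reachable sets stated in Appendix B.

(c) With $\Phi(0)=I$, we have $|\Phi(t)-I|\le e^{Lt}-1<1$ for $t<T$. Every leading principal submatrix is then at distance less than one from the identity, and so is invertible. Hypothesis (H3) follows from $|f(x,u)|\le L|x|+|f(0,u)|$ and Gronwall's inequality.

(d) List the state of the driven system first. The connection has the form (1.1) and satisfies (H1). Its Jacobians are block upper triangular, and their diagonal blocks are Jacobians of the two systems.

Choose a block upper triangular fundamental matrix whose diagonal blocks are those supplied by (H2). Its leading principal minors are products of leading principal minors of these blocks, so (H2) holds. To obtain (H3), apply it first to the driving system and then to the driven one. ◁

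**Proof of Corollary 2.6:** By Theorems 2.5(b) and 2.4 there is a smooth global deadbeat stabilizer $\kappa$. For $n=1$ the state itself is measured. For $n\ge2$, Lemma A.1(b) and (A.1) show that $n$ consecutive samples of $x_1$, together with the $n-1$ intervening input values, determine the state at the last sampling time.

Apply zero until time $(n-1)h$, and afterwards apply $\kappa$ to the state so determined. Every solution vanishes from time $(2n-1)h$ on. On $[0,(2n-1)h]$ the solution depends continuously on $x(0)$, and it is zero when $x(0)=0$. This gives the required $\alpha$. ◁

## Appendix B-Basic Notions

**Escape.** A solution *escapes* at time $t^*<+\infty$ if its maximal interval of existence is $[0,t^*)$. With a bounded input, such a solution is unbounded as $t\to t^*$.

**Forward completeness.** System (1.1) is *forward complete* if no solution with a measurable, locally bounded input escapes. In that case the states reachable in bounded time, from a compact set and with input values in a compact set, form a bounded set [11, Proposition 5.1].

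**Comparison principle** (see [19]). If a locally bounded matrix $A(t)$ has non-negative off-diagonal entries, then $\dot y\ge A(t)y$ and $y(0)\ge0$ imply $y(t)\ge0$. For a cooperative chain, the averaging used in (A.1) gives the following consequence. If $\dot x\le f(x,u)$, $\dot{\tilde x}\ge f(\tilde x,\tilde u)$, $u\le\tilde u$ and $x(0)\le\tilde x(0)$, then $x(t)\le\tilde x(t)$ as long as both are defined.

## References

[1] Fiedler, B. and T. Gedeon, "A Lyapunov Function for Tridiagonal Competitive-Cooperative Systems", *SIAM Journal on Mathematical Analysis*, 30(3), 1999, 469-478.

[2] Fúster-Sabater, A. and J. M. Guillén, "Characterisation of Observability and Controllability for Nonuniformly Sampled Discrete Systems", arXiv:1006.4288.

[3] Grizzle, J. W. and P. V. Kokotović, "Feedback Linearization of Sampled-Data Systems", *IEEE Transactions on Automatic Control*, 33(9), 1988, 857-859.

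[4] Grüne, L., "Homogeneous State Feedback Stabilization of Homogeneous Systems", *SIAM Journal on Control and Optimization*, 38(4), 2000, 1288-1308.

[5] Hartman, P., "On N-Parameter Families and Interpolation Problems for Nonlinear Ordinary Differential Equations", *Transactions of the American Mathematical Society*, 154, 1971, 201-226.

[6] Karafyllis, I. and Z.-P. Jiang, "New Results in Trajectory-Based Small-Gain with Application to the Stabilization of a Chemostat", arXiv:1002.4489, 2010.

[7] Karafyllis, I. and C. Kravaris, "Robust Global Stabilizability by Means of Sampled-Data Control with Positive Sampling Rate", *International Journal of Control*, 82(4), 2009, 755-772.

[8] Karafyllis, I. and M. Krstic, "Global Stabilization of Feedforward Systems under Perturbations in Sampling Schedule", *SIAM Journal on Control and Optimization*, 50(3), 2012, 1389-1412.

[9] Karafyllis, I. and M. Krstic, "Nonlinear Stabilization under Sampled and Delayed Measurements, and with Inputs Subject to Delay and Zero-Order Hold", *IEEE Transactions on Automatic Control*, 57(5), 2012, 1141-1154.

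[10] Lin, W. and W. Wei, "Semiglobal Asymptotic Stabilization of Lower Triangular Systems by Digital Output Feedback", *IEEE Transactions on Automatic Control*, 64(5), 2019, 2135-2141.

[11] Lin, Y., E. D. Sontag and Y. Wang, "A Smooth Converse Lyapunov Theorem for Robust Stability", *SIAM Journal on Control and Optimization*, 34, 1996, 124-160.

[12] Margaliot, M. and E. D. Sontag, "Revisiting Totally Positive Differential Systems: A Tutorial and New Results", *Automatica*, 101, 2019, 1-14.

[13] Nehari, Z., "Disconjugate Linear Differential Operators", *Transactions of the American Mathematical Society*, 129, 1967, 500-516.

[14] Nešić, D. and A. R. Teel, "Stabilization of Sampled-Data Nonlinear Systems via Backstepping on their Euler Approximate Model", *Automatica*, 42, 2006, 1801-1808.

[15] Pólya, G., "On the Mean-Value Theorem Corresponding to a Given Linear Homogeneous Differential Equation", *Transactions of the American Mathematical Society*, 24, 1922, 312-324.

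[16] Qian, C. and H. Du, "Global Output Feedback Stabilization of a Class of Nonlinear Systems via Linear Sampled-Data Control", *IEEE Transactions on Automatic Control*, 57(11), 2012, 2934-2939.

[17] Schwarz, B., "Totally Positive Differential Systems", *Pacific Journal of Mathematics*, 32, 1970, 203-229.

[18] Smillie, J., "Competitive and Cooperative Tridiagonal Systems of Differential Equations", *SIAM Journal on Mathematical Analysis*, 15(3), 1984, 530-534.

[19] Smith, H. L., *Monotone Dynamical Systems*, American Mathematical Society, Providence, 1995.
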